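\documentclass[twocolumn]{article}
\usepackage[margin=1.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\softO}{\tilde{\mathcal{O}}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\btheta}{\bar\theta}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\hgt}{ht}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Uncoupling of Differential and Difference Systems\\
by Evaluation and Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A first-order linear differential system of dimension $n$ and degree $d$
can be turned into a scalar equation of size $\bigO(n^3d)$. The best known
algorithm takes $\softO(n^{\omega+1}d)$ field operations, where $\omega$ is
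the exponent of matrix multiplication. We give a Monte Carlo algorithm that
computes this equation in $\softO(n^3d)$ operations in characteristic zero.
This is optimal up to logarithmic factors, and no genericity is assumed.
We obtain the same cost for difference systems, and for $q$-difference
systems when $q$ is not a root of unity. The main tool is an interpolation
theorem that recovers the equation from short local data, without any
matrix product.
\end{abstract}

\noindent{\bf Categories and Subject Descriptors:} I.1.2 [Computing
Methodologies]: Symbolic and Algebraic Manipulation

\noindent{\bf General Terms:} Algorithms, Theory

\section{Introduction}

Uncoupling replaces a linear system $Y'=TY$ by a scalar equation. It makes
the many algorithms designed for scalar operators available for systems.
The classical methods use a cyclic vector~\cite{Cope} or successive gauge
transformations~\cite{Barkatou,BP}. Their cost was analysed by Bostan,
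Chyzak and de Panafieu~\cite{BCP}. For dimension $n$ and degree $d$, they
showed that the scalar equation has size $\bigO(n^3d)$, that this size is
generically reached, and that $\softO(n^{\omega+1}d)$ operations suffice.
To our knowledge, this cost has since improved only through $\omega$. The
recently announced bound $9/4$~\cite{OpenAI} brings it to about
$n^{3.25}d$.

There were reasons to expect $\omega$ to stay. Bostan, Chyzak and
Le~Roux~\cite{BCL} proved that products of differential operators and
products of matrices are equivalent problems in characteristic zero, and
they suggested that linear algebra also governs elimination problems on
operators. Later work accordingly calls an algorithm quasi-optimal if its
cost would match its output size for $\omega=2$~\cite{BCP}. With the best
known method~\cite{BBH}, one product of two operators as large as the
uncoupled equation already costs $\softO(n^{\omega+1}d)$.

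We show that uncoupling can nevertheless be done in $\softO(n^3d)$
operations by a randomized algorithm, for differential, difference and
$q$-difference systems alike. The algorithm evaluates $\bigO(n)$ scalar
functions, the moments, at precision $\bigO(nd)$ (\S\ref{sec:eval}). From
these $\bigO(n^2d)$ numbers it interpolates the equation, although the
latter is $n$ times larger. The missing information comes from apparent
singularities: we build relations in which two unknown rational functions
have a known sum and almost no common pole, so that partial fractions
separate them (\S\ref{sec:poles}). This yields first one coefficient of the
equation (\S\ref{sec:trace}), then all of them (\S\ref{sec:interp}).

\begin{table}[ht]
\centering\small
\setlength{\tabcolsep}{3pt}
\begin{tabular}{l|ccc}
 & Size bound & Lin.\ algebra & New\\
\hline
Uncoupling & $n^3d$ & $n^{\omega+1}d$ & $n^3d$\\
Sum of $k$ & $k^3r^2d$ & $k^{2\omega}r^\omega d$ & $k^3r^2(r+d)$\\
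Product of 2 & $r^5d$ & $r^{2\omega+2}d$ & $r^5(r+d)$
\end{tabular}
\caption{\label{tab}Sizes and costs, without logarithmic factors. The last
two rows concern recurrences of order $r$ and degree $d$.}
\end{table}

Table~\ref{tab} summarizes the results, including their application to the
closure of P-recursive sequences under sums and products. The size bounds
are from~\cite{BCP,Gaillard}. The middle column shows what the
polynomial-matrix methods of~\cite{BCP,BCLS} give.

\paragraph*{Systems and operators}
Let $\bK$ be a field of characteristic zero and $\bF=\bK(x)$. The degree of
a fraction is that of its numerator minus that of its denominator. Let
$\sigma$ be the $\bK$-automorphism of $\bF$ that sends $x$ to $x$, to
$x\pm1$, or to $qx$, where $q\ne0$ is not a root of unity. We put
\[
f'=\partial(f)=\frac{df}{dx}\ \text{ if }\sigma=\id,\qquad
f'=\frac{\sigma f-f}{\sigma x-x}\ \text{ otherwise}.
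\]
In all cases $(fg)'=\sigma(f)g'+f'g$, and $\deg f'\le\deg f-1$ with
equality unless $\deg f=0$. Operators obey the rule
$\partial f=\sigma(f)\partial+f'$. An additive map $\theta$ on an
$\bF$-space is \emph{pseudo-linear} if
$\theta(fv)=\sigma(f)\theta v+f'v$.

A system is written $Y'=TY$ with $T\in\bF^{n\times n}$. For
$\sigma\ne\id$ this means $\sigma(Y)=NY$, where $N=1+(\sigma x-x)T$. The
system has \emph{degree at most $d$} if $T$ is a polynomial matrix divided
by a polynomial, both of degree at most $d$. On row vectors, the map
\[
\theta v=v'+\sigma(v)T
\]
is pseudo-linear, and $(vY)'=(\theta v)Y$. For a row $a\ne0$, let $A$ be
the $\bF$-span of all $\theta^ia$, and $\rho=\dim A$. The \emph{minimal
operator} of $a$ is the unique
\[
L=\partial^\rho+c_1\partial^{\rho-1}+\dots+c_\rho
\quad\text{with}\quad L(\theta)a=0.
\]
It annihilates $y=aY$. When $\rho=n$, the equation $L(y)=0$ is equivalent
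to the system. This holds for a generic polynomial $a$ of degree $n-1$ if
$\sigma=\id$~\cite{Cope}, or if $N$ is invertible.

When $\sigma\ne\id$, put $S=1+(\sigma x-x)\partial$. Then $\partial^i$ is
$\pm(S-1)^i$ in the difference case, and a constant times
$x^{-i}\prod_{l<i}(S-q^l)$ in the $q$-case. So $L$ is rewritten as a
recurrence in softly linear time.

\paragraph*{Moments and their evaluation}
For a column $b\in\bF^n$, the \emph{moments} are $\mu_i=(\theta^ia)\,b$.
Given $\xi\in\bK$, let $\xi_i$ be the value of $\sigma^i(x)$ at $\xi$. A
function is \emph{known on} an interval $I$ of integers if we have its
residue modulo $\prod_{i\in I}(x-\xi_i)$. This is a truncated Taylor series
if $\sigma=\id$, and a list of values otherwise. Applying $\sigma^{\pm1}$
or $\partial$ removes at most one end point of $I$. An operator is known on
$I$ if its coefficients are.

\paragraph*{Complexity measures}
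We count operations in $\bK$ (``ops''), and $\softO$ hides logarithmic
factors. We fix $\omega\le2.38$ such that $n\times n$ matrices can be
multiplied in $\bigO(n^\omega)$ ops~\cite{CW}. Our \emph{Monte Carlo}
algorithms draw elements uniformly from a finite set $\mathcal S\subset\bK$.
On every input, their probability of error is at most a fixed polynomial in
the size parameters divided by $|\mathcal S|$. Our main results can now be
stated.

\begin{theorem}\label{thm:main}
Consider a differential, difference or $q$-difference system as above, of
dimension $n$ and degree at most $d$, where $d\ge1$. The minimal operator
of any nonzero polynomial row of degree at most $nd$ can be computed by a
Monte Carlo algorithm in $\softO(n^3d)$ ops.
\end{theorem}

The interpolation step needs only a bound on the McMillan degree, which we
call height and denote by $\hgt$ (see \S\ref{sec:heights}).

\begin{theorem}\label{thm:interp}
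There is an absolute constant $C$ with the following property. Let
$\delta\ge\max(n,\hgt T,\hgt a)$. Choose at random $\xi\in\bK$ and a
polynomial column $b$ of degree less than $n$. From $n$, $\delta$ and the
moments $\mu_0,\dots,\mu_{Cn}$ known on $[-C\delta,C\delta]$, a Monte Carlo
algorithm computes $L$ in $\softO(n^2\delta)$ ops, without matrix products.
\end{theorem}

\paragraph*{Related work}
Evaluation and interpolation of operators are studied in~\cite{BCL,vdH16},
at a precision comparable to the degree of the result. Computing moments
and then running a three-term recurrence follows Lanczos~\cite{Lanczos} and
Wiedemann~\cite{Wiedemann}. Baby and giant steps were used for related
problems in~\cite{CC,KV}. Random common left multiples are known to remove
apparent singularities~\cite{CKS}, and such removals explain the trade
between order and degree~\cite{CJKS}. Our lattices are variants of those of
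G\'erard and Levelt~\cite{GL}. The idea that apparent singularities carry
most of an operator was suggested by Wilson's work~\cite{Wilson}.

\paragraph*{Useful complexity results}
The following facts come from~\cite{GG} for (a) and (b),
\cite{Storjohann} for (c), \cite{BBH} for (d), and \cite{vdH02} for (e).

\begin{lemma}\label{lem:costs}
\emph{(a)} For polynomials of degree at most $p$, their quotients, and
residues modulo them, arithmetic, gcds, partial fractions, $\sigma^{\pm1}$
and $\partial$ cost $\softO(p)$ ops. So does the reconstruction of a
quotient of two such polynomials from its residue modulo a polynomial of
degree $2p+1$.

\emph{(b)} Let $X\in\bK[x]^{n\times n}$ have degree $\bigO(p)$ and
$W\in\bK[x]^{m\times n}$ have degree $\bigO(lp)$, with $ml=\bigO(n)$. By
cutting $W$ into slices, $WX$ is computed in $\softO(n^\omega p)$ ops.

\emph{(c)} If moreover $\det X(\xi)\ne0$, the same bound holds for
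$WX^{-1}$ modulo $(x-\xi)^{lp}$.

\emph{(d)} Two differential operators of order at most $r$ and degree at
most $p$, where $p\ge r$, are multiplied in $\softO(r^{\omega-1}p)$ ops.

\emph{(e)} Let $dZ/dx=XZ$ be a system over $\bK[[x-\xi]]$ with $\bigO(n)$
unknowns and $\bigO(n)$ nonzero entries. Given $Z(\xi)$, one computes $Z$
modulo $(x-\xi)^p$ in $\softO(np)$ ops.
\end{lemma}

\section{Heights and Krylov matrices}\label{sec:heights}

\paragraph*{Heights}
We use two principal ideal domains with fraction field $\bF$:
\[
R_0=\bK[x],\qquad R_\infty=\{f\in\bF:\deg f\le0\}.
\]
Both are stable under $\sigma^{\pm1}$ and $\partial$, and $R_\infty$ is
even stable under $x^2\partial$. The \emph{height} of
$X\in\bF^{m\times n}$ is
\[
\hgt X=\sum_{R\in\{R_0,R_\infty\}}\dim_\bK\,(R^n+R^mX)/R^n .
\]
By the Smith--McMillan form, it equals the degree of the common denominator
of all minors of $X$, plus the largest degree of a minor (the empty minor
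$1$ included). So it is invariant under transposition and under $\sigma$,
it bounds the height of every minor, and it is subadditive for sums,
products and concatenations. The height of a fraction is the total order of
its poles, infinity included. A system of degree at most $d$ has
$\hgt T\le nd$.

\paragraph*{Krylov matrices}
The next bound is essentially Gaillard's~\cite[Th.~3]{Gaillard}.

\begin{lemma}\label{lem:krylov}
The matrix with rows $a,\theta a,\dots,\theta^{m-1}a$ has height at most
$m(\hgt T+\hgt a)$.
\end{lemma}

\begin{proof}
For $R=R_0$ or $R_\infty$, put $E_0=R^n$, $E_1=E_0+E_0T+Ra$, and
$E_{i+1}=E_i+\theta E_i$ for $i\ge1$. These are $R$-modules, since
$\sigma(f)\theta v=\theta(fv)-f'v$. The map $\theta$ induces $\bK$-linear
surjections $E_i/E_{i-1}\to E_{i+1}/E_i$. Hence
$\dim E_m/E_0\le m\dim E_1/E_0$, and $E_m$ contains all the rows.
\end{proof}

By Cramer's rule, $(c_1,\dots,c_\rho)$ has height $\bigO(n\delta)$. The
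algorithm of~\cite{BCP} builds the Krylov matrix and solves a linear
system. We never form this matrix.

\paragraph*{The dual system}
The map $\bar\partial=\sigma^{-1}\partial$ is to $\sigma^{-1}$ what
$\partial$ is to $\sigma$. The dual of a space with a pseudo-linear map
$\theta$ carries a map $\btheta$, pseudo-linear for
$(\sigma^{-1},\bar\partial)$, defined by
\begin{equation}\label{eq:dual}
\langle v,w\rangle'=\langle\theta v,w\rangle+\sigma\langle v,\btheta w\rangle .
\end{equation}
On columns, $\btheta b=\sigma^{-1}(b'-Tb)$, so Lemma~\ref{lem:krylov}
applies to $\btheta$ too. We call $b$ \emph{cyclic} if the restrictions of
$b,\btheta b,\dots,\btheta^{\rho-1}b$ to $A$ form a basis of $A^*$.

\begin{lemma}\label{lem:cyclic}
A polynomial column $b$ of degree $n-1$ with indeterminate coefficients is
cyclic.
\end{lemma}

\begin{proof}
If $\sigma=\id$, the entries of $\btheta^ib=\partial^i(b)+\cdots$, for
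$i<\rho$, are independent linear forms in the indeterminates, and the claim
follows. Otherwise, a triangular transformation replaces $\btheta^ib$ by
$\bar S^ib$, where $\bar Sb=\sigma^{-1}(Nb)$. With $Sv=\sigma(v)N$ we have
$\langle v,\bar S^ib\rangle=\sigma^{-i}(S^iv)\,\sigma^{-i}(b)$. The entries
of the $\sigma^{-i}(b)$, $i<\rho$, are independent linear forms. The linear
map $v\mapsto\sigma^{-i}(S^iv)$ has rank at least $\rho-i$ on $A$, because
$S^ia,\dots,S^{\rho-1}a$ are independent. So the $\bar S^ib$ range
independently over subspaces of $A^*$ of dimensions at least $\rho-i$.
Choosing them for $i=\rho-1,\dots,0$ in turn gives a basis.
\end{proof}

\section{Fixed and moving poles}\label{sec:poles}

\subsection{Splitting a sum}

For $F\in\bF$ and a nonzero polynomial $D$, let $[F]_D$ be the sum of the
polar parts of $F$ at the roots of $D$.

\begin{lemma}\label{lem:split}
Let $F=F_1+F_2$, and assume that
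\[
\hgt\bigl(F_1-[F_1]_D\bigr)+\hgt\bigl([F_2]_D\bigr)\le\epsilon .
\]
Suppose that $F$ and $D$ are given, of height at most $p$, and that $F_1$
is known on an interval of $2\epsilon+1$ indices $i$ with $D(\xi_i)\ne0$.
Then $F_1$ can be computed in $\softO(p+\epsilon)$ ops.
\end{lemma}

\begin{proof}
Take the gcd of the denominator of $F$ with $D^p$, by modular powering, and
deduce $[F]_D$ by partial fractions. The function
$F_1-[F]_D=(F_1-[F_1]_D)-[F_2]_D$ has height at most $\epsilon$ and is
known on the interval. Rational reconstruction gives it.
\end{proof}

\subsection{Generic perturbations}\label{ssec:generic}

To apply Lemma~\ref{lem:split}, we introduce random parameters. Poles that
move with the parameters will be easy to separate. This subsection measures
the poles that stay fixed.

Let $V$ be an $\bF$-space with a pseudo-linear map $\theta$. Let
$b_0,h_1,\dots,h_k\in V$ with $\theta h_l=0$. Let $g_1,\dots,g_k$ be
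polynomials of degree $e$ whose coefficients $\bg$ are indeterminate
constants. Put $\hat b=b_0+\sum_lg_lh_l$, so that
\[
\theta^i\hat b=\theta^ib_0+\sum_l\partial^i(g_l)\,h_l .
\]
Fix a linear map $\phi:V\to\bF^j$. For a set $J$ of $j$ nonnegative
integers, let $\tau_J=\det(\phi(\theta^i\hat b))_{i\in J}$. We write $\tau$
when $J=\{0,\dots,j-1\}$, and $\tau^+$ when $J=\{0,\dots,j-2,j\}$.

Put $\theta_0=\theta$ and $\theta_\infty=x^2\theta$, and define
\begin{align*}
\Lambda^0_M&=\sum_lR_0h_l+\sum_{i<M}R_0\,\theta_0^ib_0,\\
\Lambda^\infty_M&=\sum_lR_\infty h_l
 +\sum_{i<M}R_\infty\,\theta_\infty^i(x^{-e}b_0).
\end{align*}
For $\star\in\{0,\infty\}$ and $M\ge0$, pseudo-linearity gives
\begin{equation}\label{eq:lattice}
\theta_\star\Lambda^\star_M\subseteq\Lambda^\star_{M+1},\quad
\Lambda^\star_{M+2}=\Lambda^\star_{M+1}+\theta_\star\Lambda^\star_{M+1}.
\end{equation}
Induction on $i$ also shows that, for all $v\in V$,
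\begin{equation}\label{eq:gamma}
\theta^iv=\sum_{l\le i}\Gamma_{il}\,\theta_\infty^l(x^{-e}v),
\quad \deg\Gamma_{il}\le e-i-l,
\end{equation}
where the $\Gamma_{il}$ do not depend on $v$ and
$\deg\Gamma_{ii}=e-2i$.

Let $B_M$ be the matrix with rows $\phi(\theta^ib_0)$, $i<M$, and
$\phi(h_l)$. Call $M$ \emph{spanning} if $B_M$ has rank $j$. In that case,
let $\gamma_M^\star\in\bF$ generate the fractional $R_\star$-ideal of the
determinants of $j$ vectors of $\phi(\Lambda_M^\star)$, and put
\[
\nu(M)=\deg\gamma_M^\infty-\deg\gamma_M^0 .
\]
We have
\begin{gather}
\nu(M+1)-\nu(M)=\sum_\star\dim_\bK
 \frac{\phi(\Lambda^\star_{M+1})}{\phi(\Lambda^\star_M)},\label{eq:nu1}\\
|\nu(M)|\le\hgt B_M+\bigO\bigl(j(e+M)\bigr).\label{eq:nu2}
\end{gather}
The first formula expresses the index of a sublattice as a determinant. For
the second, the largest degree of a maximal minor of $B_M$, minus
$\deg\gamma_M^0$, lies between $0$ and $\hgt B_M$. That largest degree
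differs from $\deg\gamma^\infty_M$ by $\bigO(j(e+M))$. Indeed,
by~\eqref{eq:gamma}, $\Gamma$ is the product of $\mathrm{diag}(x^{e-i})$, a
matrix invertible over $R_\infty$, and $\mathrm{diag}(x^{-l})$.

\begin{lemma}\label{lem:generic}
Assume that $e\ge j\ge1$ and that $j-1$ is spanning.

\emph{(a)} $P=\tau/\gamma^0_j$ is an irreducible element of $\bK[x,\bg]$,
and $\deg_xP=\nu(j)+j(e-j+1)$.

\emph{(b)} As a polynomial over $\bF$ in the $\partial^i(g_l)$, $\tau$
involves some $\partial^{j-1}(g_l)$. It does not divide $\tau^+$.

\emph{(c)} Let $J\subseteq[0,M-1]$ and $Q=\gamma_j^0/\gamma_M^0\in\bK[x]$.
Then $PQ\,\tau_J/\tau$ lies in $\bK[x,\bg]$. Both $\deg Q$ and
$\deg_x(\tau_J/\tau)$ are at most $\nu(M)-\nu(j)$.
\end{lemma}

\begin{proof}
Let $G$ be the $j\times k$ matrix $(\partial^i(g_l))_{i<j}$. Then
$\tau=\det((1_j\ \,G)\,B_j)$. By the Cauchy--Binet formula, $\tau$ is a
linear combination of the minors of $G$ of all sizes, and the coefficients
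are, up to sign, all the maximal minors of $B_j$. Now $\partial^i(x^m)$ is
zero for $m<i$ and a nonzero constant for $m=i$. So the entries of $G$
remain independent linear forms in $\bg$ modulo any prime of $R_0$, and its
minors remain linearly independent. Therefore $P$ lies in $\bK[x,\bg]$ and
has no nonconstant factor in $\bK[x]$. The same expansion shows that
$\tau_J/\gamma_M^0=PQ\,\tau_J/\tau$ is a polynomial.

Define $\tilde\tau_J$ like $\tau_J$, with the rows
$\phi(\theta_\infty^i(x^{-e}\hat b))$. The matrix $G$ is now replaced by
$((x^2\partial)^i(x^{-e}g_l))$. The function $(x^2\partial)^i(x^{-m})$ lies
in $R_\infty$ for $m\ge0$, and has degree $i-m$ for $m\ge i$. So the new
entries are independent linear forms modulo $1/x$. As before,
$\deg_x\tilde\tau_J\le\deg\gamma_M^\infty$, with equality when $M=j$.
By~\eqref{eq:gamma}, every $j\times j$ minor of $\Gamma$ has degree at most
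$j(e-j+1)$, with equality for the leading one. Hence
\[
\deg_x\tau_J\le j(e-j+1)+\deg\gamma^\infty_M ,
\]
with equality when $M=j$. This proves (c) and the degree formula in (a).

As $j-1$ is spanning, some nonzero maximal minor of $B_j$ omits the row
$\phi(\theta^{j-1}b_0)$. So $\tau$ involves the last row of $G$. The
coefficient of $\partial^{j-1}(g_l)$ in $\tau$ is that of $\partial^j(g_l)$
in $\tau^+$. Thus $\tau^+$ is nonzero, and it is free of the
$\partial^{j-1}(g_l)$. This proves (b).

Finally, let $\kappa\ge1$ be the rank of the $\phi(h_l)$. After a change of
basis of $\bF^j$, the first $\kappa$ columns of the matrix defining $\tau$
consist of affine forms with independent linear parts. The other columns
are free of $\bg$, and independent since $\tau\ne0$. Row operations over
$\bF$ then reduce $\tau$, up to a scalar, to the determinant of a generic
$\kappa\times\kappa$ matrix. So $\tau$ is irreducible in $\bF[\bg]$, and
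$P$ is irreducible by Gauss's lemma.
\end{proof}

\subsection{Random choices}\label{ssec:random}

We say that a property holds for \emph{lucky} values if, earlier choices
being fixed, it follows from the nonvanishing of a nonzero polynomial of
degree $(n\delta)^{\bigO(1)}$ in these values. The Schwartz--Zippel lemma
then gives the error bound stated in the introduction. A lucky $b$ is
cyclic, by Lemma~\ref{lem:cyclic}. For lucky $\bg$, a nonzero element of
$\bK[x,\bg]$ keeps its degree in $x$, and two coprime elements stay
coprime, as their resultant shows. All polynomials used below have degree
$(n\delta)^{\bigO(1)}$.

The point $\xi$ is independent of the other choices, so the analysis may
treat it as the last one. The algorithms evaluate polynomially many
rational functions, of polynomial height. For lucky $\xi$, we have
$\xi\ne0$, and no $\xi_i$ with $|i|=\bigO(n\delta)$ is a zero or a pole of
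any nonzero function among them. We assume this throughout. An unlucky run
is stopped if it divides by zero or exceeds the announced cost.

\section{The second coefficient}\label{sec:trace}

The aim of this section is to compute $c_1$ exactly.

\begin{proposition}\label{prop:trace}
Let $b$ be cyclic and let $\delta\ge n$ bound the heights of $T$, $a$ and
$b$. Let $p=C_0\delta$ for a large enough constant $C_0$. From
$\mu_0,\dots,\mu_{5n+2}$ known on $[-2p,2p]$, Algorithm \textsf{Trace}
computes $\rho$, the function $c_1$, and the operator $L$ on $[-p,p]$, in
$\softO(n^2\delta)$ ops, for lucky choices.
\end{proposition}

\subsection{Padding the moments}

We first put $k=3n$ random terms in front of the sequence of moments. To do
so, extend the system by basis vectors $e_0,\dots,e_{k-1}$ with
$\theta e_l=e_{l+1}$ for $l<k-1$ and $\theta e_{k-1}=a$. The new matrix has
height at most $2\delta$. The minimal operator of $e_0$ is $L\partial^k$,
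of order $r=\rho+k\le4n$.

Let $V$ be the dual of the span of the $\theta^me_0$. For $w\in V$, write
$w(m)=\langle\theta^me_0,w\rangle$. By~\eqref{eq:dual},
\begin{equation}\label{eq:table}
(\btheta w)(m)=\sigma^{-1}\bigl(w(m)'-w(m+1)\bigr).
\end{equation}
Define $b_0,h_1,\dots,h_k\in V$ by
\[
b_0(m)=\begin{cases}0&m<k,\\ \mu_{m-k}&m\ge k,\end{cases}
\qquad h_l(m)=\partial^m(x^{l-1}).
\]
Then $\btheta h_l=0$. We apply \S\ref{ssec:generic} to $(V,\btheta)$, hence
with $\sigma^{-1}$ and $\bar\partial$. We take $e=4n$ and the maps
$\phi_j(w)=(w(0),\dots,w(j-1))$, for $1\le j\le r$. The resulting objects
are denoted by $\tau_j$, $P_j$, $\gamma^\star_{j,M}$ and $\nu(j,M)$, with
$\tau_0=P_0=1$ and $\nu(0,M)=0$.

The $h_l$ span the forms that vanish on $A$, and $b$ is cyclic. So $M$ is
spanning for $\phi_j$ whenever $j\le k$ or $M\ge\rho$. In particular,
Lemma~\ref{lem:generic} applies to every $j$. The matrix
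$((\btheta^ib_0)(m))$ is a product of two Krylov matrices. Hence
Lemma~\ref{lem:krylov} and~\eqref{eq:nu2} give
\begin{equation}\label{eq:nubound}
|\nu(j,M)|=\bigO\bigl((j+M)\delta\bigr)\quad\text{for }M=\bigO(n).
\end{equation}

\subsection{Few poles are fixed}

The bound~\eqref{eq:nubound} controls the increments of $\nu$ on average.
Two monotonicity properties turn it into a bound on each increment.

\begin{lemma}\label{lem:increments}
For $1\le j\le r$, both $\nu(j,j+4)-\nu(j,j)$ and $\nu(j,j)-\nu(j-1,j-1)$
are at most $\bigO(\delta)$.
\end{lemma}

\begin{proof}
Let $V_j=\ker\phi_j$, with $V_0=V$ and $V_j=0$ for $j\ge r$.
By~\eqref{eq:table}, $\btheta V_{j+1}\subseteq V_j$. Consider the possibly
infinite numbers
\[
\eta(j,M)=\sum_\star\dim_\bK
\frac{\Lambda^\star_{M+1}+V_j}{\Lambda^\star_M+V_j}.
\]
They equal $\nu(j,M+1)-\nu(j,M)$ when $M$ is spanning. Clearly
$\eta(j,M)\le\eta(j+1,M)$. By~\eqref{eq:lattice}, $\btheta_\star$ maps the
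quotient for $(j+1,M)$ onto the one for $(j,M+1)$, so
$\eta(j,M+1)\le\eta(j+1,M)$.

Let $j\le M\le j+3$, $s=\lfloor j/2\rfloor$ and $j_1=\min(j+s,r)$. The two
inequalities give $\eta(j,M)\le\eta(j_1,M-i)$ for $0\le i\le s$. The
integer $M-s$ is spanning for $\phi_{j_1}$: either $j\le2n$ and
$j_1\le k$, or $j>2n$ and $M-s\ge\rho$. Summing over $i$ yields
\[
(s+1)\,\eta(j,M)\le\nu(j_1,M+1)-\nu(j_1,M-s).
\]
The right side is $\bigO(j\delta)$ by~\eqref{eq:nubound}. So
$\eta(j,M)=\bigO(\delta)$, which proves the first claim.

Next put $\lambda(j,M)=\nu(j,M)-\nu(j-1,M)$ for $M\ge j$. The quotient
$\gamma^\star_{j,M}/\gamma^\star_{j-1,M}$ generates the fractional ideal
\[
\mathfrak a^\star(j,M)=\{w(j-1):w\in\Lambda^\star_M\cap V_{j-1}\}.
\]
This ideal grows with $M$. For $j\ge2$ and $w\in V_{j-1}$,
Eq.~\eqref{eq:table} gives $(\btheta w)(j-2)=-\sigma^{-1}(w(j-1))$. Since
$x^{-2}\in R_\infty$, we get
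$\sigma^{-1}\mathfrak a^\star(j,M)\subseteq\mathfrak a^\star(j-1,M+1)$ for
both values of $\star$. As $\sigma$ preserves degrees,
$\lambda(j,j)\le\lambda(i,2j)$ for $1\le i\le j$. Summing over $i$ gives
$j\,\lambda(j,j)\le\nu(j,2j)=\bigO(j\delta)$. The second quantity in the
lemma is $\lambda(j,j)+\eta(j-1,j-1)$, hence at most $\bigO(\delta)$.
\end{proof}

For $t\ge0$, let $\tau_{j,t}$ be the determinant $\tau_J$ for $\phi_j$ and
$J=\{0,\dots,j-2,j-1+t\}$, and put
\[
w_{j,t}=\tau_{j,t}/\tau_j .
\]
Thus $w_{j,0}=1$. We also set $w_{j,-1}=0$ and $w_{0,t}=0$. Let $\Sigma$ be
the product of the numerators and denominators of all $\gamma^0_{j,j}$ and
$\gamma^0_{j,j+4}$. It does not depend on $\bg$. We now give $\bg$ values
in $\bK$, and let $D_j$ be the denominator of $w_{j,1}$.

\begin{lemma}\label{lem:poles}
For lucky $\bg$, $1\le j\le r$ and $0\le t\le4$:

\emph{(a)} The finite zeros and poles of $\tau_j/P_j$, and the finite poles
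of $\tau_{j,t}$, are roots of $\Sigma$.

\emph{(b)} There is a divisor $Q_j$ of $\Sigma$, of degree $\bigO(\delta)$,
such that $P_jQ_jw_{j,t}$ is a polynomial. Moreover $P_j$ divides $D_j$.

\emph{(c)} $\deg w_{j,t}$ and $\deg P_j-\deg P_{j-1}$ are at most
$\bigO(\delta)$.

\emph{(d)} $P_j\sigma(P_j)$ is coprime to $\Sigma\,\sigma(\Sigma)$, and
$P_j$ is coprime to $\sigma(P_{j-1})$.
\end{lemma}

\begin{proof}
Take $Q_j=\gamma^0_{j,j}/\gamma^0_{j,j+4}$. By \S\ref{ssec:random}, it is
enough to argue with indeterminate $\bg$. Everything except the last
assertion then follows from Lemmas~\ref{lem:generic}
and~\ref{lem:increments}. As $P_j$ is irreducible, it remains to see that
$\tau_j$ involves a variable absent from $\sigma(\tau_{j-1})$. If
$\sigma=\id$, this is Lemma~\ref{lem:generic}(b). Otherwise, take as
variables the $\sigma^i(g_l)$ for $1-j\le i\le1$, which are independent
because $e\ge j$. By the same lemma, $\tau_j$ involves some
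$\sigma^{1-j}(g_l)$. In $\sigma(\tau_{j-1})$, only $i\ge3-j$ occurs.
\end{proof}

\subsection{A Lanczos recurrence on four terms}

As $\tau_j\ne0$, the span of $e_0,\dots,\theta^{j-1}e_0$ contains a unique
$v_j$ such that $\langle v_j,\btheta^i\hat b\rangle$ is $0$ for $i<j-1$ and
$1$ for $i=j-1$. By Cramer's rule,
$\langle v_j,\btheta^{j-1+t}\hat b\rangle=w_{j,t}$, and the coefficient of
$\theta^{j-1}e_0$ in $v_j$ is $\tau_{j-1}/\tau_j$. By~\eqref{eq:dual},
$\langle\theta v_j,\btheta^i\hat b\rangle$ is $0$ for $i<j-2$ and $-1$ for
$i=j-2$. With $v_0=v_{r+1}=0$, it follows that
\begin{equation}\label{eq:three}
\theta v_j=-v_{j-1}+\alpha_jv_j+\beta_jv_{j+1},
\end{equation}
where $\beta_r=0$ and
$\beta_j=\sigma(\tau_{j-1}/\tau_j)\,\tau_{j+1}/\tau_j\ne0$ for $j<r$.
Pairing~\eqref{eq:three} with $\btheta^{j-2+t}\hat b$ gives, for $t\ge1$,
\begin{multline}\label{eq:rec}
\sigma(w_{j,t})+\beta_jw_{j+1,t-2}\\
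=w_{j-1,t}+w_{j,t-1}'-\alpha_jw_{j,t-1}.
\end{multline}
The case $t=1$ reads $\alpha_j=w_{j-1,1}-\sigma(w_{j,1})$. The case $t=2$
determines $\beta_j$, and the others determine the $w_{j+1,t-2}$.

Each step of this recurrence uses up two values of $t$. So it normally
needs $\Theta(n^2)$ functions, which is too many to compute exactly. The
next lemma shows that the values $t\le4$ suffice: Eq.~\eqref{eq:rec} can be
solved for both unknowns on its left.

\begin{lemma}\label{lem:step}
Let $1\le j<r$ and $t\in\{3,4\}$. Suppose that $D_{j-1}$, $D_j$ and the
right side of~\eqref{eq:rec} are given, and that $w_{j,t}$ is known on
$[-p,p]$. Then $w_{j,t}$ can be computed in $\softO(n\delta)$ ops.
\end{lemma}

\begin{proof}
Multiply~\eqref{eq:rec} by $\kappa=\sigma(D_j/D_{j-1})$. This gives the sum
of $F_1=\sigma(D_jw_{j,t}/D_{j-1})$ and
\[
F_2=\kappa\beta_jw_{j+1,t-2}
=\sigma\Bigl(\frac{D_j\,\tau_{j-1}}{\tau_j\,D_{j-1}}\Bigr)
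\frac{\tau_{j+1,t-2}}{\tau_j}.
\]
We check the hypothesis of Lemma~\ref{lem:split} for $D=\sigma(D_{j-1})$
and $\epsilon=\bigO(\delta)$, using Lemma~\ref{lem:poles}. Note that
$P_j\mid D_j\mid P_jQ_j$.

The denominator of $D_jw_{j,t}$ divides $Q_j$, and
$\deg F_1\le\bigO(\delta)$ by (c). So $F_1-[F_1]_D$ has height
$\bigO(\delta)$.

By (a), the finite poles of $F_2$ are roots of $P_j\Sigma\,\sigma(\Sigma)$.
By (d), $P_j$ is coprime to $D$. So only roots of $\Sigma\,\sigma(\Sigma)$
contribute to $[F_2]_D$. By~\eqref{eq:rec}, $F_2/\kappa$ is a fixed
polynomial in the $w_{j-1,i}$, $w_{j,i}$, $\sigma(w_{j,i})$ and $w_{j,i}'$
with $i\le4$. The denominator of $w_{j,i}'$ divides
$P_jQ_j\,\sigma(P_jQ_j)$. By (b) and (d), each of these functions, and also
$\kappa$, has poles of total order $\bigO(\delta)$ at the roots of
$\Sigma\,\sigma(\Sigma)$. So $[F_2]_D$ has height $\bigO(\delta)$.

Finally, the matrix $((\btheta^i\hat b)(m))$ with $i,m=\bigO(n)$ has height
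$\bigO(n\delta)$. All functions above are expressions of bounded length in
its minors and the $D_j$, so they have height $\bigO(n\delta)$.
\end{proof}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\columnwidth}
\centerline{\textsf{Trace}$(\mu_0,\dots,\mu_{5n+2})$}\smallskip
\textbf{Input:} the moments on $[-2p,2p]$.\\
\textbf{Output:} $\rho$, $c_1$, and $L$ on $[-p,p]$.\smallskip

1. Choose $\bg$. By~\eqref{eq:table}, compute the residues of $w_{1,t}$ for
$t\le8n+2$.

2. Run~\eqref{eq:rec} on residues until $\beta_j(\xi)=0$. Set $r=j$ and
$\rho=r-3n$.

3. Reconstruct $w_{1,1}$ and $w_{1,2}$. For $j=1,\dots,r-1$, compute
exactly $\alpha_j$ and $\beta_j$, and then $w_{j,t}$ and $w_{j+1,t-2}$ for
$t=3,4$. Compute $\alpha_r$.

4. Run~\eqref{eq:ops} exactly on the two leading coefficients, and on
residues for all coefficients.
\end{minipage}}
\caption{\label{fig:trace}The second coefficient from the moments.}
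\end{figure}

\begin{proof}[Proof of Proposition~\ref{prop:trace}]
The algorithm is given in Fig.~\ref{fig:trace}. We have
$w_{1,t}=(\btheta^t\hat b)(0)/\hat b(0)$, so Step~1 needs only the given
moments. Step~2 produces $w_{j,t}$ for $t\le8n+4-2j$, which includes
$t\le4$. It stops at the correct $r$ because $\xi$ is lucky. These two
steps take $\bigO(n^2)$ operations on residues, and shorten the interval by
$\bigO(n)$.

The functions $w_{1,1}$ and $w_{1,2}$ have height $\bigO(\delta)$. At the
start of iteration $j$ of Step~3, we know $w_{j-1,t}$ for $t\le4$ and
$w_{j,t}$ for $t\le2$. They give $\alpha_j$ and $\beta_j$. For $t=3$ and
then $t=4$, Lemma~\ref{lem:step} gives $w_{j,t}$, and~\eqref{eq:rec} gives
$w_{j+1,t-2}$. Each iteration costs $\softO(n\delta)$ ops.

By~\eqref{eq:three}, $v_j=G_j(\theta)e_0$, where $G_0=0$, $G_1=1/\hat b(0)$
and
\begin{equation}\label{eq:ops}
\beta_jG_{j+1}=(\partial-\alpha_j)G_j+G_{j-1}\qquad(j<r).
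\end{equation}
For $j=r$, the right side has order $r$ and annihilates $e_0$. Made monic,
it is $L\partial^k$. The two leading coefficients of the right side depend
only on $\alpha_j$ and on the two leading coefficients of $G_j$. The latter
are quotients of minors, of height $\bigO(n\delta)$. So Step~4 costs
$\softO(n^2\delta)$ ops, and it shortens the interval by $\bigO(n)$.
\end{proof}

\section{Interpolation of the operator}\label{sec:interp}

We now prove Theorem~\ref{thm:interp}. A random left multiple of $L$ of
order $\rho+k$ will be recovered from its residues on only
$\bigO(n\delta/k)$ indices. We start at $k=n$ and halve $k$ repeatedly.

\subsection{Random left multiples}

Choose random polynomials $f_1,\dots,f_{n+1}$ of degree $e=2n+1$. For
$0\le k\le n+1$, let $M_k$ be the minimal operator of $(a,f_1,\dots,f_k)$
for the system with matrix $\mathrm{diag}(T,0)$. Thus $M_0=L$.

For $k\ge1$, this is the setting of \S\ref{ssec:generic}, with
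$V=A\oplus\bF^k$, $b_0=a$, $g_l=f_l$, and the new unit vectors as $h_l$.
For $\phi$, take $\rho$ coordinates that are independent on $A$, together
with the $k$ new ones. Every $M\ge\rho$ is spanning, and $\nu(M)$ does not
depend on $k$. By Lemma~\ref{lem:generic}, $M_k$ has order $\rho+k$ for
lucky $f_l$. Write
\[
M_k=\sum_tc_{k,t}\,\partial^{\rho+k-t},\qquad c_{k,0}=1.
\]
The $c_{k,t}$ have height $\bigO(n\delta)$ by Lemma~\ref{lem:krylov}.

The operator $M_{k+1}$ is a left multiple of $M_k$ that annihilates
$f_{k+1}$, while $y_k=M_k(f_{k+1})\ne0$. Hence
\begin{equation}\label{eq:up}
M_{k+1}=(\partial-u_k)M_k,\qquad u_k=y_k'/y_k .
\end{equation}
In terms of coefficients, this reads
\begin{equation}\label{eq:darboux}
\sigma(c_{k,t})-c_{k+1,t}=u_kc_{k,t-1}-c_{k,t-1}' .
\end{equation}
In particular, $u_k=\sigma(c_{k,1})-c_{k+1,1}$. Put
$p_k=\lceil C_1n\delta/(k+1)\rceil$, for a large enough constant $C_1$.

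\begin{lemma}\label{lem:recover}
Let $1\le k\le n$. For lucky $f_l$, the operator $M_k$ can be computed in
$\softO(n^2\delta)$ ops from $c_{k,1}$, $c_{k+1,1}$, and $M_k$ known on
$[-p_k,0]$.
\end{lemma}

\begin{proof}
Let $\eta_k=\nu(\rho+k+1)-\nu(\rho+k)$. By~\eqref{eq:lattice}
and~\eqref{eq:nu1}, $\eta_k$ does not increase with $k$.
By~\eqref{eq:nu2} and Lemma~\ref{lem:krylov},
\[
(k+1)\eta_k\le\nu(\rho+k+1)-\nu(\rho)=\bigO(n\delta).
\]
Each $c_{k,t}$ is $\pm\tau_J/\tau$ for some $J\subseteq[0,\rho+k]$, and
$c_{k,1}=-\tau^+/\tau$. Lemma~\ref{lem:generic} provides polynomials
$P^{[k]}$ and $Q^{[k]}$ such that $P^{[k]}Q^{[k]}c_{k,t}$ is a polynomial,
with $\deg Q^{[k]}\le\eta_k$ and $\deg c_{k,t}\le\eta_k$. It also shows
that $P^{[k]}$ divides the denominator of $c_{k,1}$. Before specialization,
$P^{[k+1]}$ is irreducible and involves $f_{k+1}$, so it is coprime to
$\sigma(P^{[k]}Q^{[k]})$. All this persists for lucky $f_l$.

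Let $D$ be the denominator of $\sigma(c_{k,1})$, and take
$F_1=\sigma(c_{k,t})$ and $F_2=-c_{k+1,t}$. We have just shown that
\[
\hgt\bigl(F_1-[F_1]_D\bigr)\le2\eta_k,\qquad
\hgt\bigl([F_2]_D\bigr)\le\eta_{k+1}.
\]
Once $c_{k,t-1}$ is known, Eq.~\eqref{eq:darboux} gives $F_1+F_2$. Then
Lemma~\ref{lem:split} gives $c_{k,t}$ in $\softO(n\delta)$ ops.
\end{proof}

\subsection{Descent}

\begin{lemma}\label{lem:descent}
Let $0\le k\le n$ and $1\le p=\bigO(n\delta)$. From $M_{k+1}$ known on
$[-p,0]$ and the values $c_{k,t}(\xi)$, one computes $M_k$ on $[-p,0]$ in
$\softO(np)$ ops.
\end{lemma}

\begin{proof}
Put $z_t=y_k(\xi)\,c_{k,t}/y_k$, so that $z_t(\xi)=c_{k,t}(\xi)$ and
$z_{\rho+k+1}=0$. For any $c$, we have
$(c/y_k)'=(c'-u_kc)/\sigma(y_k)$. Dividing~\eqref{eq:darboux} by
$\sigma(y_k)$ and applying $\sigma^{-1}$ therefore gives
\[
\bar\partial(z_{t-1})=\sigma^{-1}(c_{k+1,t})\,z_0-z_t
\quad(1\le t\le\rho+k+1).
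\]
This linear system has $\bigO(n)$ nonzero entries. If $\sigma=\id$, solve
it by Lemma~\ref{lem:costs}(e). Otherwise, it gives the values at
$\xi_{i-1}$ from those at $\xi_i$ in $\bigO(n)$ ops. In both cases,
$c_{k,t}=z_t/z_0$.
\end{proof}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\columnwidth}
\centerline{\textsf{Interpol}$(\mu_0,\dots,\mu_{Cn})$}\smallskip
\textbf{Input:} the moments on $[-C\delta,C\delta]$.\\
\textbf{Output:} the minimal operator $L$.\smallskip

1. Choose $f_1,\dots,f_{n+1}$. By \textsf{Trace} and~\eqref{eq:up}, compute
$M_0,\dots,M_n$ on $[-p_n,0]$. Set $k=n$.

2. While $k>0$:

\quad 2.1 Compute $c_{k,1}$ and $c_{k+1,1}$ by \textsf{Trace}.

\quad 2.2 Compute $M_k$ by Lemma~\ref{lem:recover}.

\quad 2.3 With $l=\lfloor k/2\rfloor$, evaluate $M_k$ on $[-p_l,0]$.

\quad 2.4 Deduce $M_l$ on $[-p_l,0]$ by Lemma~\ref{lem:descent}.

\quad 2.5 Set $k=l$.

3. Recover $L=M_0$ by rational reconstruction.
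\end{minipage}}
\caption{\label{fig:interp}The minimal operator from the moments.}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:interp}]
The algorithm is given in Fig.~\ref{fig:interp}. A lucky $b$ is cyclic. In
Step~1, each use of~\eqref{eq:up} takes $\bigO(n)$ operations on residues
and shortens the interval by $\bigO(1)$. As $p_n=\bigO(\delta)$, this step
costs $\softO(n^2\delta)$ ops. It also provides the values $c_{k,t}(\xi)$
needed in Lemma~\ref{lem:descent}.

For Step~2.1, extend $b$ by random polynomials
$\tilde f_1,\dots,\tilde f_k$ of degree $2n+1$. By Lemma~\ref{lem:generic}
applied to $A^*\oplus\bF^k$, the extended column is cyclic for lucky
$\tilde f_l$. The new moments are
$\mu_i+\sum_{l\le k}\partial^i(f_l)\tilde f_l$, and they are evaluated in
$\softO(n^2\delta)$ ops. So Proposition~\ref{prop:trace} applies, in
dimension at most $2n+1$ and with $4\delta$ for $\delta$. The same holds
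for $k+1$.

Steps~2.2 and~2.3 cost $\softO(n^2\delta)$ ops. Step~2.4 uses
Lemma~\ref{lem:descent} at most $l+1$ times, for a cost of
$\softO((l+1)np_l)=\softO(n^2\delta)$ ops. There are $\bigO(\log n)$
iterations. At the end, $L$ is known on $[-p_0,0]$, which suffices for
coefficients of height $\bigO(n\delta)$.
\end{proof}

\section{Evaluation of the moments}\label{sec:eval}

In the setting of Theorem~\ref{thm:main}, we can take $\delta=nd$. Applying
$\theta$ repeatedly would cost $\softO(n^{\omega+1}d)$ ops, as much as the
classical algorithm. The next result removes this obstacle. Together with
Theorem~\ref{thm:interp}, it proves Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:eval}
Let the system have degree at most $d$, and let $a$ and $b$ be polynomial
of degree at most $nd$. For lucky choices, the first $\bigO(n)$ moments can
be evaluated on $[-p,p]$, where $p=\bigO(nd)$, in $\softO(n^3d)$ ops.
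\end{proposition}

\subsection{Differential systems}

Here the powers of $\theta$ are differential operators, so a giant step is
not a matrix product. We first uncouple the system partially, into $m$
equations of order $r$, and then use fast products of operators. Take
$m=\lceil n^{0.38}\rceil$ and $r=\lceil n/m\rceil$. After padding $T$, $a$
and $b$ with zeros, we may assume $n=mr$. Since $\omega\le2.38$, we have
$m^2=\bigO(n)$ and
\begin{equation}\label{eq:params}
rn^\omega=\bigO(n^3),\qquad m^3r^{\omega-1}=\bigO(n^2).
\end{equation}
All series below are in $x-\xi$, at precision $\bigO(nd)$.

\paragraph*{Partial uncoupling}
Choose a random $m\times n$ polynomial matrix $U$ of degree less than $r$.
The matrices $\theta^iU$, $i\le r$, have numerators and a common
denominator of degree $\bigO(rd)$. By Lemma~\ref{lem:costs}(b), each costs
$\softO(n^\omega d)$ ops. Let $X$ be the $n\times n$ matrix obtained by
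stacking them for $i<r$. Since $\theta^iU=\partial^i(U)+\cdots$, its
entries are independent linear forms in the coefficients of $U$. So $X$ is
invertible for lucky $U$.

By Lemma~\ref{lem:costs}(c), with $l=\bigO(m)$, the series $aX^{-1}$ and
$(\theta^rU)X^{-1}$ are computed in $\softO(n^\omega rd)$ ops. The second
gives an $m\times m$ matrix of operators
\[
\Phi=\partial^r-\sum_{i<r}\Phi_i\partial^i
\quad\text{with}\quad\Phi(\theta)U=0 .
\]
The first gives a row $W_0$ of $m$ operators, of order less than $r$, with
$a=W_0(\theta)U$. Define $W_{l+1}$ by the Euclidean division
\[
\partial^rW_l=Q\,\Phi+W_{l+1},
\]
in which $Q$ and $W_{l+1}$ have order less than $r$. Then
$\theta^{lr}a=W_l(\theta)U$.

\paragraph*{Giant steps}
We precompute a matrix $\Psi$ of order $r$ such that
$E=\partial^{2r}-\Phi\Psi$ has order less than $r$. This is done by Newton
iteration from $\Psi=\partial^r$. If $E$ has order at most $2r-s$ with
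$s\ge1$, write
\[
E\partial^r=\partial^{2r}E_1+E_0,\qquad \Psi E_1=E_2\partial^r+E_3,
\]
where $E_0$ has order less than $2r$ and $E_3$ less than $r$. Replace
$\Psi$ by $\Psi+E_2$. The new error $\tilde E$ satisfies
$\tilde E\partial^r=E_0+EE_1+\Phi E_3$, so its order is at most
$\max(r-1,2r-2s)$. Hence $\bigO(\log r)$ iterations suffice. Each takes
$\bigO(m^3)$ products of scalar operators, and $\bigO(m^2r^2)$ operations
on series for the left division by $\partial^{2r}$.

Now $\partial^rW_l\Psi$ equals $Q\partial^{2r}$ plus terms of order less
than $2r$. This gives $Q$, and then $W_{l+1}$, in $\bigO(m^2)$ products of
scalar operators. We need $\bigO(m)$ such steps. By
Lemma~\ref{lem:costs}(d), all the products cost
$\softO(m^3r^{\omega-1}nd)$ ops. Each product or division involves
derivatives of order $\bigO(r)$ only, so the total loss of precision is
$\bigO(n)$. Multiplying by $X$ converts all the $W_l$ into the vectors
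$\theta^{lr}a$, in $\softO(n^\omega rd)$ ops by Lemma~\ref{lem:costs}(b).

\paragraph*{Baby steps}
The columns $\btheta^ib$, $i<r$, cost $\softO(rn^\omega d)$ ops in all. We
form the $\bigO(n)$ pairings $\langle\theta^{lr}a,\btheta^ib\rangle$. For
each $l$, Eq.~\eqref{eq:dual} turns them into
$\mu_{lr},\dots,\mu_{lr+r-1}$ in $\bigO(r^2)$ operations on series. The
pairings and these conversions take $\bigO(n^2)$ operations on series.
By~\eqref{eq:params}, every cost above is $\softO(n^3d)$. This proves
Proposition~\ref{prop:eval} for $\sigma=\id$.

\subsection{Difference and $q$-difference systems}

It suffices to compute the numbers
\[
\bigl((S^ia)\,b\bigr)(\xi_t)
=a(\xi_{t+i})\,N(\xi_{t+i-1})\cdots N(\xi_t)\,b(\xi_t)
\]
for $i=\bigO(n)$ and $|t|\le p$. Indeed, the expression of $\partial^i$ in
terms of $S$ then gives the moments in $\bigO(n^2)$ ops per point.

Let $r=\lceil\sqrt n\,\rceil$. Compute
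$N_r=\sigma^{r-1}(N)\cdots\sigma(N)N$ by binary splitting, and the vectors
$a_l=S^la$ and $b_l=\bar S^lb$ for $l<r$. By Lemma~\ref{lem:costs}(b), this
costs $\softO(rn^\omega d)$ ops. Evaluate all of them at the $\bigO(nd)$
relevant points, in $\softO(n^3d)$ ops.

If $i<r$, the required number is $a_i(\xi_t)b(\xi_t)$. Otherwise, let $ur$
and $vr$ be the first and last multiples of $r$ in $[t,t+i]$. The number is
then
\[
a_{t+i-vr}(\xi_{vr})\;
N_r(\xi_{(v-1)r})\cdots N_r(\xi_{ur})\;b_{ur-t}(\xi_{ur}).
\]
We sweep through the $\bigO(p/r)$ values of $v$, keeping the matrix with
columns $N_r(\xi_{(v-1)r})\cdots N_r(\xi_{ur})\,b_l(\xi_{ur})$ for $l<r$
and $0\le v-u=\bigO(n/r)$. It has $\bigO(n)$ columns. One matrix product
gives the numbers attached to $v$, and one more prepares the next value of
$v$. The sweep costs $\bigO(n^\omega p/r)$ ops. Since
$\omega+1/2\le3$, the proof of Proposition~\ref{prop:eval} is complete.

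\subsection{Sums and products of sequences}

Suppose that $\theta$ can be applied in $\bigO(n)$ operations on residues.
Then direct iteration gives the moments in $\softO(n^2\delta)$ ops, and the
whole algorithm uses polynomial arithmetic only.

\begin{corollary}
Let $L_1,\dots,L_k$ be recurrence or $q$-recurrence operators of orders
between $1$ and $r$, with polynomial coefficients of degree at most $d$.
Monte Carlo algorithms compute their least common left multiple in
$\softO(k^3r^2(r+d))$ ops, and the symmetric product of $L_1$ and $L_2$ in
$\softO(r^5(r+d))$ ops.
\end{corollary}

\begin{proof}
The companion matrix $N_i$ of $L_i$ has height at most $d$ and $\bigO(r)$
nonzero entries. Let $a_i$ be its first unit row. The least common left
multiple is the minimal operator of $(a_1,\dots,a_k)$ for
$N=\mathrm{diag}(N_1,\dots,N_k)$. The symmetric product is that of
$a_1\otimes a_2$ for $N=(N_1\otimes1)(1\otimes N_2)$. As
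$\hgt T\le\hgt N+n$, we can take $n\le kr$ and $\delta=k(r+d)$ in the first
case, and $n\le r^2$ and $\delta=r(r+2d)$ in the second.
\end{proof}

For $d\ge r$, these costs match the size bounds of Table~\ref{tab} up to
logarithmic factors.

\section{Conclusions, future work}

Products of differential operators are as hard as products of matrices.
Yet the scalar equation of a system can be computed in time softly linear
in its generic size. Linear algebra is needed only for the moments, and
there the exponent $2.38$ is already small enough.

Several questions remain. Our algorithms are Monte Carlo, and we do not
know how to certify their output at the same cost. They return the scalar
equation but not the matrix with rows $\theta^ia$ that relates it to the
system, for which we have no improvement on $\softO(n^{\omega+1}d)$. The
condition $\delta\ge n$ comes from our random polynomials of degree
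$\Theta(n)$. Removing it would settle the closure properties of recurrences
when the order exceeds the degree. Finally, the algorithms have not been
implemented. The evaluation step for dense systems relies on values of
$\omega$ of theoretical interest only, whereas the interpolation step needs
nothing beyond fast polynomial arithmetic.

\end{document}
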